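# Logarithmic Speedup Is Necessary and Sufficient for Preemptive Online Scheduling of Typed DAG Jobs on Heterogeneous Multi-cores

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a typed DAG, every vertex is tied to one of the $K$ core types of a heterogeneous multi-core. Several response time bounds are known for one such DAG running alone. This paper considers many typed DAG jobs that arrive over time with hard deadlines, with free preemption and free migration within each type. We show that EDF, dedicated shares, and decomposition into fixed vertex deadlines can each need cores $\Omega(K)$ times faster than a clairvoyant scheduler does. We then prove that the best factor achievable by a deterministic online scheduler is $\Theta(\log K)$, on every platform with $K\ge2$ types. Our scheduler is given the range of the relative deadlines and, for each DAG, a stand-alone schedule that meets its deadline, which may take exponential time to find. Its speed depends only on $K$. It also turns any single-DAG response time bound into a schedulability test for sporadic tasks, which checks each DAG and each type separately. The test loses a factor $O(\log K)$ for arbitrary deadlines and $O(\log K/\log\log K)$ for implicit deadlines. Both orders are optimal for tests of this form. The constants are large, so the gains are asymptotic.

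## 1 Introduction

Parallel real-time software is commonly modeled by directed acyclic graphs (DAGs), and it increasingly runs on platforms with several kinds of cores. In a *typed DAG*, each vertex names the type of core that must execute it. The number $K$ of types need not be small: when code is pinned to individual cores, clusters or accelerators, each of these acts as a type.

Jaffe [2] bounded the worst-case response time (WCRT) of one typed DAG, and Han et al. [1] gave two sharper bounds. Han et al. regarded this analysis as a step towards systems of many recurring typed DAGs. They left open that extension and its comparison with decomposition-based methods [3].

The goal of this paper is to determine how much processing speed that step costs.

With one type, EDF needs less than twice the speed of a clairvoyant scheduler [7]. With two types and implicit deadlines, a constant bound is known for federated scheduling [5]. For general $K$, we know of no guarantee for typed DAG tasks that is sublinear in $K$, and Section 5 shows that three standard approaches cannot give one. We develop a deterministic preemptive online scheduler with two speedup bounds:

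- **SPD-B-1**: speed $O(\log K)$ suffices if each job comes with a stand-alone schedule that meets its deadline and no type is overloaded in any time interval. Every feasible job set meets these conditions for suitable stand-alone schedules.
  - Every deterministic online scheduler needs speed $\Omega(\log K)$ on some feasible job set, whatever its computing power.
  - Some constrained-deadline sporadic task sets meet the conditions and need speed $\Omega(\log K)$ even offline.
- **SPD-B-2**: speed $O(\log K/\log\log K)$ suffices for implicit-deadline sporadic tasks that have such stand-alone schedules and utilization at most 100% on each type.
  - Some such task sets need speed $\Omega(\log K/\log\log K)$ even offline.

The bounds do not depend on the numbers of cores, jobs or vertices, or on the ratio between deadlines. They show that single-DAG analysis, together with a uniprocessor demand test for each type, suffices for the whole system up to a logarithmic factor.

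We do not make the single-DAG problem easier. A shortest stand-alone schedule is trivial for a chain, but in general we find it by exhaustive search. Also, the online lower bound concerns job sets revealed over time. It does not cover a sporadic task set that is known in advance.

## 2 Preliminary

### 2.1 Task Model

The platform has a set $S$ of $K$ types and $M_s\ge1$ cores of each type $s$. In a typed DAG $G$, every vertex has a type and a worst-case execution time (WCET). We write $vol_s(G)$ for the total WCET of type $s$, and $len(G)$ for the largest total WCET of a path.

A *job* $J$ consists of a typed DAG $G_J$, a release time $r_J\ge0$ and a deadline $d_J$. Put
$$D_J=d_J-r_J,\qquad w_{J,s}=vol_s(G_J)/M_s .$$
A job set has finitely many releases in each bounded interval.

A *sporadic task* $(G_i,D_i,T_i)$ releases jobs with graph $G_i$ and relative deadline $D_i$, at least $T_i$ time units apart. Deadlines are *implicit* if $D_i=T_i$ for all $i$, and *constrained* if $D_i\le T_i$. There are no precedence constraints between different jobs.

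### 2.2 Runtime Behavior

A core of speed $\rho$ performs $\rho$ units of work per time unit. A vertex may execute once its job is released and its predecessors have finished. It may be preempted and moved between cores of its type at no cost, but it uses at most one core at a time. Schedules have finitely many preemptions in each bounded interval.

A job set is *feasible* if some schedule at speed 1 meets all deadlines when every vertex takes its WCET. A task set is feasible if all job sets it can generate are feasible.

An *online* scheduler learns of $J$ at time $r_J$. It is told in advance positive lower and upper bounds on the relative deadlines. It has *speedup factor* $\rho$ if, at speed $\rho$, it meets all deadlines of every feasible job set.

When a vertex finishes early, our scheduler leaves the rest of its reserved time idle. We may therefore assume that every vertex takes its WCET.

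### 2.3 Existing Bounds and Templates

**Definition 2.1.** A *template* of $J$ is a schedule of $G_J$ alone, at speed 1 and starting at time 0. Its length is denoted by $L_J$.

The WCRT bounds in [1], [2] hold for every work-conserving scheduler, so list scheduling gives a template that is no longer than any of them. A shortest template can be found by solving one linear program for each order of vertex completions.

We use three conditions.

- **(C1)** $L_J\le D_J$ for every job $J$.
- **(C2)** $\sum_{J:\,t\le r_J,\ d_J\le t'}w_{J,s}\le t'-t$ for all $s$ and all $t<t'$.
- **(C3)** $\sum_{J:\,r_J\le t<d_J}w_{J,s}/D_J\le1$ for all $s$ and $t$.

A feasible job set satisfies (C2), and its shortest templates satisfy (C1). Integrating (C3) over time gives (C2).

**Example 2.1.** One cannot replace $L_J$ by $len(G_J)$. Let all $M_s=1$, and let $G_J$ have $K$ layers, each preceding the next. Layer $s$ has $K$ independent vertices of type $s$ and WCET $1/K$. Then $len(G_J)=w_{J,s}=1$, but meeting $D_J=1$ requires speed $K$.

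To *replay* a template at rate $y$ means to advance through it by $y$ units per unit of real time.

**Lemma 2.1.** Suppose finitely many templates are replayed at piecewise constant rates $y_J(t)\le\rho$. Let $n_{J,s}(t)$ be the number of type-$s$ cores that are busy at the current point of $J$'s template. If $\sum_Jy_J(t)n_{J,s}(t)\le\rho M_s$ for all $s$ and $t$, the same progress can be achieved at speed $\rho$.

*Proof.* Cut time into intervals in which the rates and the running vertices of all templates are constant. In an interval of length $\delta$, the predecessors of the running vertices have already finished. Each running vertex of $J$ needs core time $y_J\delta/\rho\le\delta$, and those of type $s$ need at most $M_s\delta$ in total. McNaughton's wrap-around rule [9] fits them into the interval. ∎

## 3 The First Speedup Bound

The scheduler replays all templates, and two effects can overload a type. Several templates may happen to use the type at the same moment. Also, jobs with very different deadlines may pile up, because (C2) does not bound the sum in (C3).

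We counter the first effect by choosing a delay for each job. When either effect becomes too large, we slow down all current jobs together, which preserves their relative alignment. The main work is to show that these slowdowns cost each job only a constant fraction of its available time, however many shorter jobs arrive later.

### 3.1 Scheduling Algorithm

Assume (C1) and (C2). Choose the time unit so that all $D_J\ge2$.

A *window* is an interval $[k2^h,(k+1)2^h)$, where $k,h\ge0$ are integers and $2^h$ is at most the given upper bound on relative deadlines. A window of length 1 is a *slot*. The two halves of a longer window are its *children*. Sums over $W'\subseteq W$ range over windows, including $W$ itself.

For a job $J$, take the largest $h$ with $2^h\le D_J/2$. Let $W_J$ be the first window of length $2^h$ that starts at or after $r_J$. Then
$$W_J\subseteq[r_J,d_J),\qquad D_J<4|W_J|. \tag{1}$$

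**Definition 3.1.** The *profile* of $J$ is the vector function $a_J$, where $a_{J,s}(x)\in[0,1]$ is the fraction of the type-$s$ cores that are busy at time $16x$ of its template. We also define vectors $m_J$ and $m_W$ by
$$m_{J,s}=\frac{w_{J,s}}{4|W_J|},\qquad m_W=\sum_{J:\,W_J=W}m_J .$$

By (C1) and (1), $a_J$ vanishes outside $[0,|W_J|/4)$. Moreover, $\int a_{J,s}=w_{J,s}/16$.

If $W_J\subseteq W=[t,t+|W|)$, then $r_J>t-|W|$ and $d_J<t+4|W|$. So (C2) gives
$$\sum_{W'\subseteq W}|W'|\,m_{W',s}\le\tfrac54|W|\qquad\text{for all }W\text{ and }s. \tag{2}$$

The algorithm has one parameter $\eta\ge1$. Put
$$\lambda=\eta+7,\qquad C=\frac{e^\eta-1}{\eta},\qquad \theta=\frac25,\qquad \kappa=(\lambda-1)e^\lambda,$$
and, for vectors $v,z\ge0$,
$$\Phi(v)=\frac1K\sum_{s\in S}e^{v_s},\qquad \varphi(z)=\Phi(\eta z)-1\ge0 .$$
Inequalities and positive parts of vectors are taken coordinatewise.

**Definition 3.2.** A *plan* has its own time axis $x\ge0$ and consists of:

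- for each of finitely many jobs, a continuous piecewise linear function $p_J(x)$ with slopes in $[0,1]$, meaning that $J$ has reached time $16p_J(x)$ of its template;
- a piecewise constant vector function $z(x)\ge0$, the *excess*;
- a vector $\mu\ge0$, the *mean*.

Its *load* is $\ell(x)=\sum_Jp_J'(x)\,a_J(p_J(x))$. The plan is *valid* if, for all $x$ other than breakpoints,
$$\ell(x)\le z(x)+C\mu,\qquad \Phi(\eta z(x))\le e^\lambda,\qquad \Phi(\theta\mu)\le e^\lambda. \tag{3}$$

We use three operations on plans.

**Shift by $q$.** Replace $x$ by $x+q$ in every $p_J$ and in $z$.

**Insert $J$.** For a delay $\delta\in[0,|W_J|/4]$, define
$$z_\delta(x)=\begin{cases}\bigl(z(x)+a_J(x-\delta)-Cm_J\bigr)^+,&x<|W_J|/2,\\ z(x),&\text{otherwise.}\end{cases}$$
Choose $\delta$ to minimize $\int_0^{|W_J|/2}\varphi(z_\delta)$. Set $p_J(x)=(x-\delta)^+$, replace $z$ by $z_\delta$, and add $m_J$ to $\mu$.

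**Stretch.** Define
$$\alpha=\max\Bigl\{1,\frac{\ln\Phi(\theta\mu)}\lambda\Bigr\},\qquad \beta(x)=\max\Bigl\{1,\frac{\ln\Phi(\eta z(x))}\lambda\Bigr\},$$
$$\sigma(x)=\max\{\alpha,\beta(x)\},\qquad \psi(x)=\int_0^x\sigma .$$
At time $\psi(x)$, the new plan has progress values $p_J(x)$ and excess $z(x)/\sigma(x)$. Its mean is $\mu/\alpha$. Its load at $\psi(x)$ is therefore $\ell(x)/\sigma(x)$.

**Algorithm 1: $\mathrm{Run}(W,Q)$**, called with a plan $Q$ at the start of window $W$.

1. Insert the jobs with $W_J=W$, one by one, into a copy of $Q$. Call the result $Q'$.
2. Stretch $Q'$. Call the result $P$, the time change $\psi$, and the uniform factor $\alpha_W$.
3. If $W$ is a slot, carry out the part $[0,1)$ of $P$ during $W$, and set $g=1$.
4. Otherwise, let $W_1,W_2$ be the children of $W$, in time order. Set $q_1=\mathrm{Run}(W_1,P)$, then $q_2=\mathrm{Run}(W_2,P\text{ shifted by }q_1)$, and $g=q_1+q_2$.
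5. Return $q=\psi^{-1}(g)$.

The scheduler calls Run on the largest windows in turn, each time with the empty plan, for which $z=0$ and $\mu=0$. By (1), a job is inserted only after its release, so the scheduler is online.

The return value says how much of $Q'$ was carried out. By induction on $|W|$, every job of $Q'$ ends the window with progress $p_J(q)$, and $0\le q\le g\le|W|$. In particular, **the jobs inserted at $W$ finish within $W$ if $q\ge|W|/2$.**

### 3.2 Speedup Bound

**Lemma 3.1.** In every call, the plans $Q$ and $P$ are valid.

*Proof.* The empty plan is valid, and shifting preserves validity.

Inserting $J$ adds $a_J(x-\delta)$ to the load. This term vanishes for $x\ge|W_J|/2$. For smaller $x$ we have $z(x)+a_J(x-\delta)\le z_\delta(x)+Cm_J$. So insertion preserves the first inequality of (3). Stretching also preserves it, because $\sigma(x)\ge\alpha$.

Jensen's inequality gives $\Phi(v/\sigma)\le\Phi(v)^{1/\sigma}$ for $\sigma\ge1$. By the choice of $\alpha$ and $\beta$, stretching therefore restores the other two inequalities. ∎

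Write $\bar m=\frac1K\sum_sm_s$ for the average of a vector $m$.

**Lemma 3.2.** Inserting $J$ increases $\int_0^{|W_J|/2}\varphi(z)$ by at most $\frac12(e^\eta-1)|W_J|\,\bar m_J$.

*Proof.* It suffices to prove this in expectation for a uniformly random $\delta\in[0,|W_J|/4]$. Fix $x<|W_J|/2$ and $s$, and write $a=a_{J,s}(x-\delta)$ and $m=m_{J,s}$. Then
$$\mathbb E[a]\le\frac{w_{J,s}/16}{|W_J|/4}=m .$$
Since $a\in[0,1]$, convexity gives $\mathbb E[e^{\eta a}]\le1+(e^\eta-1)m\le e^{\eta Cm}$.

Let $y=z_s(x)+a-Cm$. Since $y\ge-Cm$, we have $e^{\eta y^+}\le e^{\eta y}+\eta Cm$. Hence
$$\mathbb E[e^{\eta y^+}]\le e^{\eta z_s(x)}+(e^\eta-1)m .$$
Average over $s$ and integrate over $x$. ∎

The next lemma says that a stretch caused by the excess is paid for by a drop in $\int\varphi$.

**Lemma 3.3.** At every point $x$ of a plan being stretched,
$$\sigma\,\varphi(z/\sigma)+\kappa(\sigma-1)\le\varphi(z)+\kappa(\alpha-1).$$

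*Proof.* The function $\varphi$ is convex and $\varphi(0)=0$, so $\sigma\varphi(z/\sigma)\le\beta\varphi(z/\beta)$. Also, $\sigma-1\le(\alpha-1)+(\beta-1)$. It remains to show that $\beta\varphi(z/\beta)+\kappa(\beta-1)\le\varphi(z)$.

This is trivial if $\beta=1$. If $\beta>1$, then $\varphi(z/\beta)\le e^\lambda-1$, and
$$\varphi(z)=e^{\lambda\beta}-1\ge e^\lambda\bigl(1+\lambda(\beta-1)\bigr)-1=\beta e^\lambda-1+\kappa(\beta-1).$$
The claim follows because $\beta e^\lambda-1\ge\beta(e^\lambda-1)$. ∎

Stretches caused by the mean need a second potential. It depends on future arrivals, and is used only in the analysis.

**Lemma 3.4.** For every window $W$,
$$A(W):=\sum_{W'\subseteq W}(\alpha_{W'}-1)|W'|\le|W|/4 .$$

*Proof.* Let $\mu$ be the mean of the plan passed to $W$. Define
$$b_s(W)=\frac54+\frac1{|W|}\sum_{W'\subseteq W}|W'|\,m_{W',s},\qquad B(W)=\frac{|W|}K\sum_se^{\theta\mu_s}\,b_s(W).$$
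By (2), $b_s(W)\le5/2=1/\theta$.

Put $\nu=\mu+m_W$ and $b_s'=b_s(W)-m_{W,s}\ge5/4$. Then
$$b'_s\le(1-\theta m_{W,s})\,b_s(W)\le e^{-\theta m_{W,s}}\,b_s(W),$$
and so $B(W)\ge\frac{|W|}K\sum_se^{\theta\nu_s}b'_s$.

If $W$ has children, both receive the mean $\nu/\alpha_W$, and their values of $b_s$ average to $b_s'$. Let $B_{\rm ch}$ be the sum of $B$ over the children, which is zero for a slot. In both cases,
$$B_{\rm ch}\le\frac{|W|}K\sum_se^{\theta\nu_s/\alpha_W}\,b'_s .$$
Therefore
$$B(W)-B_{\rm ch}\ge\tfrac54|W|\bigl(\Phi(\theta\nu)-\Phi(\theta\nu/\alpha_W)\bigr)\ge\tfrac54\lambda e^\lambda(\alpha_W-1)|W| .$$
The last step is trivial if $\alpha_W=1$. Otherwise it follows from $\Phi(\theta\nu)=e^{\lambda\alpha_W}$ and $\Phi(\theta\nu/\alpha_W)\le e^\lambda$.

Sum this inequality over all windows inside $W$ and use validity:
$$\tfrac54\lambda e^\lambda A(W)\le B(W)\le\tfrac52e^\lambda|W| .$$
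Since $\lambda\ge8$, the lemma follows. ∎

**Lemma 3.5.** Every call $\mathrm{Run}(W,Q)$ returns $q\ge|W|/2$.

*Proof.* Define
$$F(W)=\tfrac12(e^\eta-1)\sum_{W'\subseteq W}|W'|\,\bar m_{W'} .$$
By (2), $F(W)\le e^\eta|W|$. Let $z,z',z''$ be the excesses of $Q,Q',P$. By induction on $|W|$, we prove the lemma together with
$$\kappa(|W|-q)\le\kappa A(W)+F(W)+\int_0^q\varphi(z). \tag{4}$$

Let $A_{\rm ch}$ and $F_{\rm ch}$ be the sums of $A$ and $F$ over the children. The children carry out consecutive parts of $P$, so adding (4) for both of them gives
$$\kappa(|W|-g)\le\kappa A_{\rm ch}+F_{\rm ch}+\int_0^g\varphi(z''). \tag{5}$$
For a slot, (5) holds because its left side is zero.

Integrate Lemma 3.3 over $[0,q)$. Since $\psi(q)=g$ and $q\le|W|$,
$$\int_0^g\varphi(z'')+\kappa(g-q)\le\int_0^q\varphi(z')+\kappa(\alpha_W-1)|W|. \tag{6}$$

Let $q^*=\max\{q,|W|/2\}$. The functions $z$ and $z'$ agree beyond $|W|/2$, and $\varphi\ge0$. So Lemma 3.2 gives
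$$\int_0^q\varphi(z')\le\int_0^{q^*}\varphi(z')\le\int_0^{q^*}\varphi(z)+F(W)-F_{\rm ch}. \tag{7}$$

Adding (5), (6) and (7) proves (4) with $q^*$ as the upper limit of the integral. By validity, that integral is at most $e^\lambda|W|$. With Lemma 3.4, we obtain
$$\frac{|W|-q}{|W|}\le\frac14+\frac{e^\eta+e^\lambda}{(\lambda-1)e^\lambda}\le\frac14+\frac{1+e^{-7}}7<\frac12 .$$
Thus $q>|W|/2$. It follows that $q^*=q$, so (4) holds as stated. ∎

**Theorem 3.1 (SPD-B-1).** If a job set and its templates satisfy (C1) and (C2), Algorithm 1 with $\eta=1$ meets all deadlines at speed
$$\rho_1=85(\ln K+8).$$

*Proof.* By Lemma 3.5 and (1), all deadlines are met provided that step 3 can be carried out. By (3), a valid plan has
$$z_s(x)\le\frac{\ln K+\lambda}\eta,\qquad \mu_s\le\frac52(\ln K+\lambda). \tag{8}$$
For $\eta=1$, its load is thus at most $\bigl(1+\frac52(e-1)\bigr)(\ln K+8)<\rho_1/16$ in every coordinate.

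In step 3, templates are replayed at rates $y_J=16p_J'\le16$, and $\sum_Jy_Jn_{J,s}=16\ell_sM_s\le\rho_1M_s$. Lemma 2.1 therefore applies to each slot. ∎

**Corollary 3.1.** With shortest templates, Algorithm 1 has speedup factor $\rho_1$. In particular, at that speed it schedules every feasible sporadic task set with arbitrary deadlines.

Once the templates are given, each call is efficient. A plan contains only jobs whose windows contain the current time. Suppose their templates have total size $N$. Insertion adds only the breakpoints of the new template and a constant number of others, and the other operations add none. So the plan has $O(N)$ pieces.

The integral minimized in an insertion is continuous and piecewise linear in $\delta$, with $O(N^2)$ breakpoints. A call, excluding its recursive calls, therefore takes time polynomial in $N$ and $K$, counting real arithmetic, $\exp$ and $\ln$ at unit cost. On average there are fewer than two calls per slot.

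### 3.3 Lower Bound for Online Schedulers

Could a scheduler with unlimited computing power do better by exploiting feasibility itself, instead of (C1) and (C2)? The next theorem shows that it could gain only a constant factor.

**Theorem 3.2.** On every platform with $K$ types, every deterministic online scheduler has speedup factor at least $\lfloor\log_{128}K\rfloor/20480$.

**Definition 3.3.** A *stage* of duration $c$ on a set of types has $M_s$ independent vertices of WCET $c$ for each type $s$ in the set. A *staged DAG* is a sequence of stages in which every vertex of a stage precedes every vertex of the next.

When a staged DAG runs alone, its WCRT is the sum of the stage durations.

We also need a word that matches itself poorly. This is a form of the self-matching property of Haeupler and Shahrasbi [16]. A *repetition* of size $k$ in a word $u_1\cdots u_n$ consists of indices $i_1<\dots<i_k$ and $j_1<\dots<j_k$ such that $i_r<j_r$ and $u_{i_r}=u_{j_r}$ for all $r$.

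**Lemma 3.6.** If $4$ divides $n$, some word of length $n$ over 128 letters has no repetition of size $n/4$.

*Proof.* Let $k=n/4$. Choose the letters independently and uniformly, from left to right. Fixed indices form a repetition with probability $128^{-k}$, because the $j_r$ are distinct. There are at most $\binom nk^2\le(4e)^{2k}<128^k$ choices of indices. ∎

*Proof of Theorem 3.2.* Let $H=\lfloor\log_{128}K\rfloor$, and assume $H\ge1$. Name $128^H$ of the types by the words of length $H$. Put $n=128^H$, and take $u$ from Lemma 3.6. Fix a scheduler with speedup factor $\rho$, running at speed $\rho$.

For each job, the adversary tracks two positions that a clairvoyant schedule might have reached. One is behind the online scheduler and one is ahead of it. The adversary leaves free only the types needed at one of these positions, and fills the other types with shorter jobs.

**The construction.** A *game* $\Gamma(\omega,I)$ of height $h$ is given by a word $\omega$ of length $H-h$ and an interval $I$ of $(2n)^h$ unit slots. A game of height 0 does nothing.

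If $h\ge1$, the game releases one job $J$ at the start of $I$, with deadline at the end of $I$. Let $\Delta=|I|/(2n)$. The job is a staged DAG made of $n$ *blocks*. Block $j$ has $32\Delta$ stages, each of duration $1/160$ on the types with prefix $\omega u_j$. Each block has a first and a second *half*, of $16\Delta$ stages each.

The interval $I$ is cut into $2n$ *rounds* of length $\Delta$. The adversary keeps two counters $y^-$ and $y^+$, both initially 1. At the start of a round, let $x$ be the first block whose first half the scheduler has not finished, or $x=n+1$ if there is none.

- If $y^-<x$, this is a *back round*. Set $y=y^-$ and then increase $y^-$ by 1.
- Otherwise this is a *front round*. If $y^+\le x$, first set $y^+=x+1$, which we call a *jump*. Set $y=y^+$ and then increase $y^+$ by 1.

The letter $u_y$ is *open* in this round, and all other letters are *closed*. If $y>n$, all letters are closed. For every closed letter $a$, the adversary plays the subgame with word $\omega a$ on this round.

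Since $x$ never decreases, $y^-\le x$ always holds. We have $y<x$ in back rounds and $y>x$ in front rounds. Among rounds of the same kind, $y$ strictly increases.

We play one game of height $H$. The scheduler is deterministic, so this defines a fixed finite job set.

**The job set is feasible.** Consider a game of positive height. Its first round has a jump. Call the round of its last jump *special*, and let $j$ be the common value of $x$ and $y^-$ in that round.

The earlier back rounds have $y=1,\dots,j-1$. The later front rounds have $y=j+2,j+3,\dots$. At the end of the game, $y^-+y^+\ge2n+2$ and $y^-\le n+1$, so $y^+\ge n+1$. Thus the later front rounds cover all blocks after $j+1$. We schedule $J$ at speed 1 as follows.

- Each block other than $j$ and $j+1$ runs in the round just identified for it. It runs 32 stages in the first fifth of every slot.
- Blocks $j$ and $j+1$, if they exist, run in the special round. They use only slots that lie in no special round of a descendant game. They run up to 128 stages in the last four fifths of each such slot.

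There are enough of these slots. The descendant games with a given word have disjoint intervals, so their special rounds cover at most a fraction $1/(2n)$ of our special round. Fewer than $n$ words have length less than $H$. So at least $\Delta/2$ slots remain, and they hold the required $64\Delta$ stages.

Now suppose two jobs use the same type in the same slot. Both of their words are prefixes of this type, and at most one game has a given word at a given time. So one game is a descendant of the other.

Outside its special round, the ancestor's job uses only the open letter, which has no subgame. Hence the ancestor is in its special round. By our choice of slots, the descendant is not in its own special round. The two jobs therefore use different parts of the slot.

The job set is thus feasible, and so the online scheduler meets all its deadlines.

**The scheduler runs many stages on closed letters.** A stage *ends in* a slot or round from $t$ to $t'$ if its finish time lies in $(t,t']$. Call a half of block $j$ *costly* if each of its stages ends in a round where $u_j$ is closed. We claim that every job has at least $n/4$ costly halves.

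Suppose the first half of block $j$ is not costly. Choose a round in which one of its stages ends and $u_y=u_j$. In this round $x\le j$, so there are three cases.

1. *The round is a back round and $x=j$.* Taken over all such $j$, the pairs $(y,j)$ form a repetition.
2. *The round is a front round and $x=j$.* Taken over all such $j$, the pairs $(j,y)$ form a repetition.
3. *We have $x<j$.* Then all stages of the second half of block $j-1$ end in this round. That half is costly unless $u_{j-1}=u_j$. The pairs $(j-1,j)$ with $u_{j-1}=u_j$ form a repetition.

Each of the three repetitions has size less than $n/4$. So for at least $n/4$ indices $j$, the first half of block $j$ or the second half of block $j-1$ is costly. This proves the claim.

The costly halves contain at least $(n/4)\cdot16\Delta=2|I|$ stages. Among the stages of $J$ that end in one slot, all but the first execute entirely in that slot. Hence at least $|I|$ stages of $J$ each execute within a single slot in which their letter is closed.

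**Adding up the heights.** For each game and each of its slots, define a probability distribution on the types with prefix $\omega$. At height 0, it is concentrated on the type $\omega$. At positive height, it is the average of the distributions of the subgames played in that slot.

Give each unit of type-$s$ work in a slot the weight of $s$ in this distribution, divided by $M_s$. The *cost* of a game is the weighted work that the scheduler performs on its job and on the jobs of its descendants.

We show by induction that the cost is at least $h|I|/20480$. The case $h=0$ is trivial. For $h\ge1$, the subgames of a round use disjoint sets of types, so they contribute the average of their own costs. Over all rounds, this is at least $(h-1)|I|/20480$.

The types of any closed letter have total probability at least $1/128$. So each of the $|I|$ stages found above contributes at least $1/(128\cdot160)=1/20480$. This completes the induction.

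At speed $\rho$, the weighted work in one slot is at most $\rho$. Hence $\rho\ge H/20480$. ∎

**Corollary 3.2.** On every platform with $K\ge2$ types, the best speedup factor of a deterministic online scheduler is $\Theta(\log K)$.

## 4 The Second Speedup Bound

Under (C3), the mean of a plan stays bounded. We can then afford a larger $\eta$, which reduces the excess.

### 4.1 Speedup Bound and Schedulability Tests

**Theorem 4.1 (SPD-B-2).** Let $K\ge16$. If a job set and its templates satisfy (C1) and (C3), Algorithm 1 with $\eta=\ln\ln K$ meets all deadlines at speed
$$\rho_2=16+\frac{32(\ln K+3)}{\ln\ln K}.$$

*Proof.* We have $\eta\ge1$, and (C3) implies (C2). So Lemmas 3.1–3.5 apply.

Stretching never increases the mean. By (1) and (C3), the plan carried out in a slot $W$ therefore has
$$\mu_s\le\sum_{J:\,W_J\supseteq W}m_{J,s}\le\sum_{J:\,W_J\supseteq W}\frac{w_{J,s}}{D_J}\le1 .$$
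By (3) and (8), its load is at most
$$\frac{\ln K+\eta+7}{\eta}+\frac{\ln K-1}{\eta}=\frac{\rho_2}{16}.$$
Conclude as in Theorem 3.1. ∎

For sporadic tasks, define the usual demand bound function [10] separately for each type:
$$dbf_s(t)=\sum_i\max\Bigl\{0,\Bigl\lfloor\frac{t-D_i}{T_i}\Bigr\rfloor+1\Bigr\}\,vol_s(G_i).$$

**Corollary 4.1.** Let $R_i$ be an upper bound on the length of the template of $G_i$. For example, use list scheduling and either WCRT bound of [1]. Algorithm 1 schedules the task set at speed 1 in each of the following cases.

1. Deadlines are arbitrary, $R_i\le D_i/\rho_1$ for all $i$, and $dbf_s(t)\le M_st/\rho_1$ for all $s$ and $t>0$.
2. Deadlines are implicit, $K\ge16$, $R_i\le D_i/\rho_2$ for all $i$, and $\sum_ivol_s(G_i)/T_i\le M_s/\rho_2$ for all $s$.

*Proof.* Multiply all WCETs and template times by $\rho_1$ or $\rho_2$, respectively. In case 1, every generated job set then satisfies (C1) and (C2). In case 2, it satisfies (C1) and (C3), because the intervals $[r_J,d_J)$ of one task are disjoint. Apply Theorem 3.1 or 4.1 and scale back. ∎

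### 4.2 Tightness of the Tests

Neither factor in Corollary 4.1 can be improved asymptotically, even with exact single-DAG analysis and a clairvoyant scheduler.

**Theorem 4.2.** On every platform with $K$ types, there are sporadic task sets in which each DAG has stand-alone WCRT at most $D_i$, and which have the following properties, respectively.

1. Deadlines are constrained and $dbf_s(t)\le M_st$ for all $s$ and $t>0$, but some release pattern requires speed greater than $\frac14\log_2K$.
2. Deadlines are implicit and $\sum_ivol_s(G_i)/T_i\le M_s$ for all $s$, but some release pattern requires speed $\Omega(\log K/\log\log K)$.

*Proof.* **Part 1.** Let $H=\lfloor\log_2K\rfloor$, and use types $0,\dots,2^H-1$. For each interval $W=[k2^h,(k+1)2^h)\subseteq[0,2^H)$ with integers $k,h\ge0$, create a task with $D=|W|$ and $T=2^H$. Its DAG has $2|W|$ stages of duration $1/4$ on the types $s\in W$. Its WCRT is $|W|/2$.

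Type $s$ is used by one task for each $h=0,\dots,H$, with volume $2^{h-1}M_s$. For $t=j2^H+t'$ with integer $j\ge0$ and $0\le t'<2^H$,
$$\frac{dbf_s(t)}{M_s}=j\sum_{h=0}^H2^{h-1}+\sum_{h\ge0:\,2^h\le t'}2^{h-1}\le t .$$

Release each task once, at the start of its interval $W$, and suppose all deadlines are met at speed $\rho$. In the slot $[s,s+1)$, count only the work of type $s$, divided by $M_s$. The total count is at most $\rho2^H$.

The job of $W$ has $2|W|$ stages and $|W|$ slots, so at least $|W|$ of its stages execute within a single slot. It thus contributes at least $|W|/4$. Summing over $W$ gives $(H+1)2^H/4$. Hence $\rho\ge(H+1)/4$.

**Part 2.** Let $k$ be the largest integer with $\binom{k^2}k\le K$. Since $\binom{k^2}{k}\le(ek)^k$, we have $k=\Omega(\log K/\log\log K)$.

Create $k$ tasks with $D=T=k$, each with $k$ stages of duration 1. Assign a different type to each set of $k$ of these $k^2$ stages, and let exactly those stages use it. Every WCRT is $k$, and every assigned type $s$ has utilization $M_s$.

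Release all tasks at time 0, and suppose they meet their deadlines at speed $\rho$. Slow the schedule down to speed 1, so that it ends by time $\Lambda=\rho k\ge k$.

The *span* of a stage runs from the first start to the last finish of its vertices. Any $k$ stages share a type, so an interval shorter than $k$ contains fewer than $k$ spans.

Spans of the same job do not overlap. Thus fewer than $k\cdot3\Lambda/k=3\Lambda$ spans are longer than $k/3$.

To count the other spans, cover $[0,\Lambda)$ by $\lceil2\Lambda/k\rceil\le3\Lambda/k$ intervals of length $k/2$. The short spans that start in one of them lie in an interval of length $5k/6$, so there are fewer than $k$ of them.

In total, $k^2<6\Lambda$. Hence $\rho>k/6$. ∎

## 5 Evaluation

We compare Algorithm 1 analytically with three standard approaches. No experiments are reported.

- **Dedicated shares.** Each task receives a fixed processing rate on each type. This is how federated scheduling treats heavy tasks, and we even allow fractional cores.
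- **Decomposition.** Each vertex must execute in a fixed interval relative to its job's release, after the intervals of its predecessors, as in offset-based analysis [3].
- **Deadline priorities.** Each core runs the eligible vertex whose job has the earliest absolute deadline (EDF) or the shortest relative deadline (DM).

**Theorem 5.1.** Let $K\ge2$ and all $M_s=1$. There are feasible implicit-deadline task sets of chains on which dedicated shares need speed at least $K/2$, decomposition needs speed at least $K/8$, and EDF and DM need speed greater than $K/2$.

*Proof.* Take $K$ tasks with $D=T=2K$. Each is a chain of unit vertices of types $1,\dots,K$, in this order. To see that this set is feasible, start the jobs on type 1 in release order, without preemption. Inductively, each task has at most one pending job. So a job waits at most $K-1$ time units for type 1, and never waits afterwards.

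*Dedicated shares.* The rates of some task sum to at most $\rho$. By the Cauchy–Schwarz inequality, its response time is at least $K^2/\rho$. Hence $\rho\ge K/2$.

*Decomposition.* The intervals of all vertices have total length at most $2K^2$. For some type, they therefore have total length at most $2K$, and at least $K/2$ of them have length at most 4. Release the jobs so that these intervals start together. Then $4\rho\ge K/2$.

*Deadline priorities.* Use a second task set. For each type $s=1,\dots,K$, it has a task with one unit vertex of type $s$ and $D=T=2$. It also has one chain with $D=T=8K$ and total WCET $4K$, whose vertices have WCET $K^{-3}$ and cycle through the types. Replaying every job at rate $1/2$ shows feasibility, by Lemma 2.1.

Let $\rho\le K/2$. Release the chain at time 0, and task $s$ at the times $2j+2(s-1)/K$ for $j=0,1,\dots$. Cut $[0,8K-2)$ into intervals of length $2/K$. There are fewer than $4K^2$ of them.

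In each interval, some type is occupied throughout by work of higher priority than the chain. So the chain advances by at most $K\cdot K^{-3}$ per interval, and by less than 4 in total. In its last two time units it advances by at most $K$. Since $K+4<4K$, it misses its deadline. ∎

For $K\ge16$, Theorem 4.1 schedules both task sets at speed $O(\log K/\log\log K)$, using the trivial templates. We have not optimized our constants, and they outweigh this advantage unless $K$ is large.

## 6 Related Work

The closest work is that of Han et al. [1], which supplies the model and the question. Their bounds refine Jaffe's [2], and He et al. [6] later gave a further linear-time bound. These results concern one DAG, and Corollary 4.1 accepts any such bound as input.

For multiple typed DAGs, Yang et al. [3] use decomposition, and Han et al. [4] use federated scheduling. Lin et al. [5] prove a constant capacity augmentation bound for two types and implicit deadlines. That metric compares deadlines with $len(G)$, so by Example 2.1 it must grow linearly in $K$. On $M$ identical cores, EDF has speedup factor $2-1/M$, both for sequential jobs [8] and for DAG jobs [7].

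Random delays come from packet routing and job shop scheduling [11], [12]. Bansal, Kimbrel and Sviridenko [13] combine them with a stretching of congested time steps, and obtain an $O(\log m/\log\log m)$ approximation for unit-time and preemptive job shops on $m$ machines. Our treatment of a single window follows that idea. Their objective is one common makespan, whereas we must bound the stretch inside every job's window, deterministically and without knowing later arrivals. Andrews et al. [14] give per-packet delay guarantees for recurring sessions of unit packets on simple paths.

Exponential potentials are standard in online load balancing [15]. Inequality (2) is a Carleson packing condition, and Lemma 3.4 is a Bellman function argument in the style of [17]. The self-matching property in Lemma 3.6 comes from the theory of insertion and deletion codes [16].

Guruswami, Ren and Tang [18] show that the shortest non-preemptive schedule of one DAG with unit vertices on dedicated machines is NP-hard to approximate within any constant. This suggests that good templates are hard to find in general. Our lower bounds use no complexity assumption.

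## 7 Conclusion

For preemptive scheduling of typed DAG jobs with deadlines on $K$ core types, the best speedup factor of a deterministic online scheduler is $\Theta(\log K)$, while three standard approaches need $\Omega(K)$. Testing each DAG and each type separately costs a factor $\Theta(\log K)$ for constrained or arbitrary deadlines, and $\Theta(\log K/\log\log K)$ for implicit deadlines.

The best speedup factor remains open when a feasible constrained-deadline task set is known in advance and preprocessing is unlimited. Corollary 3.1 gives $O(\log K)$, but Theorem 3.2 does not apply. For implicit deadlines, speed 2 suffices in that setting: poll each task with period $T_i/2$ and follow a precomputed schedule of the polling system. Further open problems are to reduce the constants and to limit preemptions.
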